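# Long-term Causal Inference with Continuous Treatment: A Sharp Identification Threshold under Latent Unconfoundedness and Lipschitz Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A confounded observational sample can be reweighted to match the short-term outcomes of an experiment. Yang et al. conclude that, under latent unconfoundedness, this identifies the long-term dose-response curve of a continuous treatment. We determine what that conclusion needs when the assumption is read as stated, as a conditional independence at each dose.

First, with $m\ge2$ short-term outcomes, the assumption has no identifying power. Every positive smooth data law on a cube is compatible with every smooth curve strictly inside the outcome range, even if all individual responses are infinitely differentiable. Second, let $m\ge1$, and suppose that the individual responses and the observed regression are Lipschitz and the densities are positive and Lipschitz. Then identification holds if the counterfactual regression has $\sigma_*=m/(2m+2)$ derivatives in $L^2$, and no smaller index suffices. Third, in the same class with smoothness $\sigma_*<\sigma<\min(1,m/2)$, a violation of size $\varepsilon^2$ in conditional mutual information causes a worst-case bias of exact order $\varepsilon^{1-\sigma_*/\sigma}$. No estimator avoids this error, at any sample size.

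## 1 Introduction

Experiments often end before the outcome of interest can be measured, while observational records contain that outcome but are confounded. Latent unconfoundedness [2] connects the two sources. It says that the dose $A$ received by a unit is independent of its long-term potential outcome $Y(a)$, given its short-term potential outcomes $S(a)$. Yang et al. [1] apply it to continuous doses. Their Theorem 1 states that aligning the short-term outcomes of the two samples identifies the long-term dose-response curve, and their transport weights and estimator are designed around that theorem.

A continuous dose raises a difficulty, because the proof uses the independence on the event $\{A=a\}$, which has probability zero. Under ordinary unconfoundedness this is harmless for Lipschitz responses, since units with doses near $a$ stand in for units with dose $a$.

Latent unconfoundedness behaves differently, because the conditioning variable moves with the dose. In the training example of [1], a participant who trained for 41 hours would have had almost the same income and test scores after 40 hours. But the assumption compares participants at the scores they would have had, and the data record the scores they did have. Those who trained for about 40 hours form a small group. Their counterfactual scores can all lie in a thin, atypical set while their recorded scores are uniform.

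We measure how much damage this can do. *First*, with at least two short-term outcomes, smooth data and smooth individual responses leave the curve unrestricted (Theorem 1). Thus the identification theorem of [1] needs a further hypothesis. *Second*, for Lipschitz responses and regular data laws, we find the exact smoothness of the counterfactual regression that repairs it (Theorems 2(i) and 3(i)). *Finally*, for $\sigma_*<\sigma<\min(1,m/2)$, we show that the same threshold governs sensitivity to small violations, and that the reweighting formula is optimal up to a constant (Theorems 2(ii) and 3(ii)). The last lower bound uses only Lipschitz regressions, so it does not depend on any convention about null sets.

## 2 Related Work

**Long-term Causal Inference.** Athey, Chetty and Imbens [2] introduced latent unconfoundedness for binary treatments, and Chen and Ritzwoller [3] developed the efficiency theory. There $\{A=a\}$ has positive probability, and our examples do not apply. Singh [4] estimates long-term dose responses under surrogacy. Yang et al. [1] combine latent unconfoundedness with a continuous dose.

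**Continuous Treatments.** The closest earlier work is by Gill and Robins [5]. They identified the null-event problem and proved the g-formula under continuity hypotheses on conditional distributions. We show that, in the present setting, smoothness of the observable laws and of every individual response cannot replace a hypothesis on the counterfactual regression. We also find the weakest Sobolev hypothesis, which allows discontinuities. Gunsilius [6] shows that a continuous treatment removes the testable content of instrument validity. Sensitivity models for continuous doses appear in [7, 8], and Lipschitz restrictions are used for bounds in [9] and for identification in [10]. To our knowledge, none of these gives the non-identification result or the exponents below.

**Exceptional Sets and Flows.** Our examples are inspired by Nikodym's sets of accessible points [11] and the related counterexample in optimal transport [12]. Routing an incompressible flow through a Cantor-type structure goes back to Aizenman [13]. We also use a Bogovskii-type solution of the divergence equation, a Rubio de Francia-type iteration, and the superposition principle [14].

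## 3 Preliminary

### 3.1 Models and Data Laws

We work within one covariate stratum and suppress $X$. Let $\Omega=[0,1]^m$. A *model* is a joint law of a dose $A\in[0,1]$ and continuous curves
$$S(\cdot):[0,1]\to\Omega,\qquad Y(\cdot):[0,1]\to[0,1].$$
The observational sample records $(A,S,Y)=(A,S(A),Y(A))$. The experiment draws curves from the same law, assigns an independent uniform dose, and records the dose and the short-term outcomes.

Take the hidden confounder to be the pair of curves. If $A$ has a positive density, Assumptions A1–A5 of [1] then hold, with A3 read as allowing confounding. Their Assumption A6 is the following.

**Assumption LU.** For every $a\in[0,1]$, $A\perp Y(a)\mid S(a)$.

The *data law* consists of the density $p(a,s,y)$ of $(A,S,Y)$, with marginal $p(a,s)$, and the densities $q(a,\cdot)$ of $S(a)$. Define the observed and counterfactual regressions
$$g(a,s)=\mathbb E[Y\mid A=a,S=s],\qquad h(a,s)=\mathbb E[Y(a)\mid S(a)=s].$$
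The weights $q/p$ align the two samples exactly. The target curve and the reweighting formula of [1] are
$$\mu(a)=\mathbb E\,Y(a)=\int h(a,s)q(a,s)\,ds,\qquad \mu^w(a)=\int g(a,s)q(a,s)\,ds .$$

**Remark 1.** One may assume more than LU. Suppose $Y(a)=F(a,S(a),V)$ for all doses simultaneously, with $V$ independent of $(A,S(\cdot))$. Then $g=h$, and the formula is correct. Our results concern the conditional independence that [1] assumes, and not this structural equation.

### 3.2 Smoothness and Violations

Let $\mathcal M_L$ be the class of models in which all individual curves are $L$-Lipschitz, the functions $p(a,s)$, $q$ and $g$ are $L$-Lipschitz, and $1/L\le p(a,s),q(a,s)\le L$. We measure the smoothness of $h$ in the short-term outcomes by
$$\omega(r)^2=\sup_{\|z\|_\infty\le r}\int_0^1\!\int_{\Omega\cap(\Omega-z)}|h(a,s+z)-h(a,s)|^2\,ds\,da ,$$
and the violation of LU by the average conditional mutual information
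$$\mathcal I=\int_0^1 I\big(A;Y(a)\mid S(a)\big)\,da .$$
Throughout, $\sigma_*=m/(2m+2)$, and $|\cdot|$ applied to a set is Lebesgue measure.

## 4 Main Results

### 4.1 Smooth Responses Do Not Identify the Curve

**Theorem 1.** *Let $m\ge2$. Let $p(a,s,y)$ and $q(a,s)$ be any data law that is positive and $C^\infty$ on the closed cubes, and let $\mu^*:[0,1]\to(0,1)$ be any $C^\infty$ function. There is a model with this data law that satisfies LU and has $\mu=\mu^*$. Its individual curves are $C^\infty$, and each of their derivatives is bounded by a nonrandom constant.*

The proof is in Appendix A.2. The theorem applies even when the two samples agree exactly, so that the aligning weights are constant and the transport distance is zero. The derivative bounds depend on the data law and on $\mu^*$.

The construction rests on a set of almost full measure that smooth paths can avoid except at their endpoints.

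**Lemma 1.** *Let $m\ge2$ and $0<\delta<1$. There are a Borel set $K\subset\Omega$ with $|K|\ge1-\delta$ and a Borel map $\Gamma:[0,1]\times([0,1)^m)^2\to\Omega$ such that:*

1. *$t\mapsto\Gamma(t;u,v)$ is a $C^\infty$ path from $u$ to $v$, and each of its derivatives vanishes at both ends and is bounded uniformly in $(u,v)$;*
2. *$\Gamma(t;u,v)\notin K$ for $0<t<1$;*
3. *if $(t,u,v)$ is uniform, then $\Gamma(t;u,v)$ has a bounded density.*

The proof is in Appendix A.1. In Theorem 1, most units rest in $K$ at most doses. Near its own dose, a unit travels outside $K$ and reaches its recorded position only for an instant. The outcomes of resting units are never observed, so we can choose them freely.

### 4.2 Identification above a Threshold

The counterfactual regression in that example jumps on a fat Cantor set. A fraction of a derivative rules this out.

**Theorem 2.** *Let $m\ge1$, and consider a model in $\mathcal M_L$.*

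*(i) If LU holds and $\omega(r)=o(r^{\sigma_*})$ as $r\to0$, then $\mu=\mu^w$. This applies in particular if $h\in L^2([0,1];H^{\sigma_*}(\Omega))$.*

*(ii) Let $\sigma_*<\sigma<\min(1,m/2)$ and $0<\varepsilon\le1$. If $\omega(r)\le r^\sigma$ for $r\le1$ and $\mathcal I\le\varepsilon^2$, then*
$$\|\mu-\mu^w\|_{L^2[0,1]}\le C(m,L,\sigma)\,\varepsilon^{1-\sigma_*/\sigma}.$$

The proof is in Appendix A.3. Since $\sigma_*<1/2$, part (i) allows threshold rules and other regressions whose variation in $s$ is uniformly bounded.

### 4.3 Matching Lower Bounds

**Theorem 3.** *Let $m\ge1$. In each case below there are two models in $\mathcal M_1$, with curves $\mu_1$ and $\mu_2$, that have the same data law.*

*(i) Both satisfy LU and $\omega(r)\le r^{\sigma_*}$, and $\|\mu_1-\mu_2\|_2\ge c(m)>0$.*

*(ii) Given $\sigma_*<\sigma\le1$ and $0<\varepsilon\le1$, both have Lipschitz $h$, $\omega(r)\le r^\sigma$ and $\mathcal I\le\varepsilon^2$, and*
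$$\|\mu_1-\mu_2\|_2\ge c(m,\sigma)\,\varepsilon^{1-\sigma_*/\sigma},\qquad c(m,\sigma)>0 .$$

*In both cases $p(a,s)=q(a,s)=1$. The dose has no long-term effect on any unit in the first model, and the second model is unconfounded.*

The proof is in Appendix A.4. The Lipschitz constant of $h$ in (ii) may depend on $\varepsilon$.

Part (i) shows that the $o$ in Theorem 2(i) cannot be replaced by $O$. The bound $\omega(r)\le r^{\sigma_*}$ makes the Gagliardo seminorm of every smaller order finite. Hence $\sigma_*$ is exactly the smallest Sobolev index that guarantees identification.

Because the data laws coincide, every estimator has mean integrated squared error at least $\|\mu_1-\mu_2\|_2^2/4$ in one of the two models, whatever the sample sizes. So Theorem 2(ii) cannot be improved by other weights or by any other method. For example, take $m\ge2$ and $\sigma=1/2$, the smoothness of a step function. The worst-case bias is then of exact order $\varepsilon^{1/(m+1)}$, which worsens with each additional short-term outcome.

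## 5 Conclusion

With a continuous dose and at least two short-term outcomes, latent unconfoundedness does not identify the long-term curve, even with smooth data and smooth responses. In the Lipschitz class, the counterfactual regression needs exactly $m/(2m+2)$ derivatives. We leave open whether Theorem 1 holds for $m=1$ or for analytic responses, and whether smoother responses lower the threshold. We also do not determine the stability exponent for $\sigma\ge\min(1,m/2)$.

## A Proof Details

### A.1 Proof of Lemma 1

For $k\ge0$, put $\lambda_k=2^{-k^2}$ and $\theta_k=\delta/(2m(k+1)^2)$. For $x\in[0,1)$, define
$$F_k(x)=\lambda_k\big(\lfloor x/\lambda_k\rfloor+\theta_k\{x/\lambda_k\}\big),$$
where braces denote the fractional part. The range $O_k$ of $F_k$ has measure $\theta_k$. Moreover,
$$|F_k(x)-x|\le\lambda_k,\qquad F_k(y)-F_k(x)\ge\theta_k(y-x)\quad(x<y).\tag{1}$$
Let $K=([0,1)\setminus\bigcup_kO_k)^m$. Then $|K|\ge1-m\sum_k\theta_k\ge1-\delta$.

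We define an escape path from $u$. It is at $u$ at time $0$, and at $F_k(u)$ at time $2^{-k}$, with $F_k$ applied to each coordinate. During the first half of $[2^{-k-1},2^{-k}]$, move the first coordinate from $F_{k+1}(u_1)$ to $F_k(u_1)$. During the second half, move the other coordinates in the same way. Each move uses a fixed smooth monotone step function that is flat at both ends.

Since $m\ge2$, at every positive time some coordinate rests in $O_k\cup O_{k+1}$. So the path avoids $K$. On the $k$th interval, its $j$th derivative is at most $C_j2^{kj}\lambda_k$, which tends to zero faster than any power of $2^{-k}$. The path is therefore $C^\infty$ and flat at $0$, with uniform bounds.

At each time in the $k$th interval, coordinate $i$ is a convex combination of $F_k(u_i)$ and $F_{k+1}(u_i)$. By (1), for uniform $u$ the position has density at most $\theta_{k+1}^{-m}$. The time average of these bounds is finite, because $\sum_k2^{-k}\theta_{k+1}^{-m}<\infty$.

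The escape path ends at $\theta_0u$. Continue along the segment to $\theta_0v$, again using the step function. This segment lies in $O_0^m$, and for independent uniform $u,v$ the position on it has density at most $(2/\theta_0)^m$. Finish with the reversed escape path from $v$, and rescale time to $[0,1]$. ∎

### A.2 Proof of Theorem 1

**Reduction.** Reparametrize the dose by its distribution function. For each $a$, apply the Knothe–Rosenblatt map that sends $q(a,\cdot)$ to the uniform law. These maps and their inverses are jointly smooth on the closed cubes, and they preserve LU. We may therefore assume that $A$ is uniform and $q=1$. Each $p(a,\cdot)$ is then a probability density on $\Omega$.

Choose $\delta>0$ with $2\delta\le\mu^*\le1-2\delta$, and take $K,\Gamma$ from Lemma 1. Let $\mathcal Rf$ be the density of the image of $f(u)\,dt\,du\,dv$ under $\Gamma$. This linear operator preserves integrals, and it is bounded on $L^\infty$ by Lemma 1(3). For a large integer $n\ge2$, a Neumann series gives a bounded solution $f\ge1/2$ of
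$$(1-1/n)f+\mathcal Rf/n=1.\tag{2}$$
Integrating (2) shows that $\int f=1$.

Take integers $J\ge1/\delta$ and $M\ge\max(3J,\sup p(a,s))$, and put $\ell=1/(nM)$. Split $\Omega$ into equal slabs $\Omega_0,\dots,\Omega_{J-1}$, and read doses modulo 1. The closed sets
$$W_i=3i\ell+[0,\ell]+\tfrac1n\mathbb Z,\qquad 0\le i<J,$$
are disjoint. Choose smooth periodic functions $b_i$ with values in $[0,1]$ such that $b_i$ vanishes near $W_i$, and at every dose all but at most one of them equal 1.

**Short-term curves.** Draw independently a home $u\sim f$, an index $k$ uniform on $\{0,\dots,n-1\}$, a phase $\phi$ uniform on $[0,\ell]$, and an index $j^*$ uniform on $\{1,\dots,M\}$. Let $i$ be the slab containing $u$.

The unit's *tour* is the dose interval of length $1/n$ that starts at $3i\ell+k/n+\phi$. Both of its endpoints lie in $W_i$. Divide it into $M$ legs of length $\ell$, with midpoints $t_1,\dots,t_M\in[0,1)$, and set $A=t_{j^*}$. Given these variables, draw independent destinations
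$$v_{j^*}\sim p(t_{j^*},\cdot),\qquad v_j\sim\frac{M-p(t_j,\cdot)}{M-1}\quad(j\ne j^*).$$
Off the tour, put $S(a)=u$. On the first half of leg $j$, follow $\Gamma(\cdot\,;u,v_j)$ at linearly rescaled time, and on the second half retrace it. The curve is $C^\infty$, with nonrandom derivative bounds.

The dose $A$ is uniform, and $S(A)=v_{j^*}$. Hence $(A,S)$ has density $p(a,s)$.

Now fix $a$. Given $(u,k,\phi)$, averaging over $j^*$ shows that each $v_j$ is uniform. Given $(u,\phi)$, the $n$ possible tours tile the circle, so $a$ is on the tour with probability $1/n$. Its relative position within a leg is $(a-\phi)/\ell$ modulo 1, which is uniform and independent of $u$. Thus the density of $S(a)$ is the left side of (2), and $q=1$ as required.

**Long-term curves.** Define
$$\psi(a)=b_i(a)\,\mathbf 1\{u\in K\}\,\mathbf 1\{a\text{ is off the tour}\},\qquad \Psi(a,s)=\sum_{i'} b_{i'}(a)\mathbf 1_{K\cap\Omega_{i'}}(s).$$
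The curve $\psi$ is smooth with nonrandom derivative bounds, because $b_i$ vanishes near both ends of the tour. Also $\psi(A)=0$.

A fixed $a$ is almost surely neither an endpoint nor a midpoint of a leg. So if $a$ is on the tour, then $S(a)\notin K$ almost surely, by Lemma 1(2). Consequently,
$$\psi(a)=\Psi(a,S(a))\quad\text{almost surely, for each fixed }a.\tag{3}$$

Let $H(a,s,\cdot)$ be the quantile function of $p(y\mid a,s)$, which is smooth. Put
$$\bar\psi(a)=\int\Psi(a,s)\,ds,\qquad c(a)=\int(1-\Psi(a,s))g(a,s)\,ds .$$
Both functions are smooth, with $\bar\psi\ge|K|-1/J\ge1-2\delta$ and $0\le c\le2\delta$. Hence $\beta=(\mu^*-c)/\bar\psi$ is smooth and takes values in $[0,1]$. With an independent uniform variable $V$, set
$$Y(a)=(1-\psi(a))H(a,S(a),V)+\psi(a)\beta(a).$$

These curves are smooth with nonrandom derivative bounds. Since $\psi(A)=0$, the observed outcome is $H(A,S,V)$, so the data law is the prescribed one. By (3), for each fixed $a$ the variable $Y(a)$ is almost surely a function of $(S(a),V)$. This gives LU. It also gives $\mathbb EY(a)=c(a)+\bar\psi(a)\beta(a)=\mu^*(a)$.

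Finally, $S(a)\notin K$ almost surely on $\{|A-a|<\ell/2\}$. So the model is confounded at every dose, and it satisfies A3 of [1] even if that assumption is read as requiring confounding. ∎

### A.3 Proof of Theorem 2

Constants depend only on $m,L,\sigma$. Fix $0<\tau\le1$ and a dose $a$. Let $N=[a-\tau,a+\tau]\cap[0,1]$, so that $\tau\le|N|\le2\tau$. Put $w(s)=q(a,s)/p(a,s)$, which is bounded and Lipschitz. Define
$$\nu(s)\,ds=\frac{\mathbb P(A\in N,\ S(a)\in ds)}{|N|},\qquad D=w\nu-q(a,\cdot),\qquad R=\frac{\mathbb E[Y(a)w(S(a));A\in N]}{|N|}.$$

**Two expressions for $R$.** Replacing $(S(a),Y(a))$ by $(S,Y)$ changes $R$ by $O(\tau)$. Since $p$ and $g$ are Lipschitz, it follows that $R=\mu^w(a)+O(\tau)$.

Next let $e=\mathbb E[Y(a)\mid S(a),A]-h(a,S(a))$. Pinsker's inequality gives $\mathbb Ee^2\le I_a$, where $I_a=I(A;Y(a)\mid S(a))$. By Cauchy–Schwarz, $R$ differs from $\int h\,w\nu=\mu(a)+\int hD$ by at most $C\sqrt{I_a/\tau}$. Therefore
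$$|\mu(a)-\mu^w(a)|\le C\tau+C\sqrt{I_a/\tau}+\Big|\int h(a,s)D(s)\,ds\Big|.\tag{4}$$

**Concentration of $D$.** Let $D_j$ and $h_j$ be the averages of $D$ and $h(a,\cdot)$ over dyadic cubes $Q$ of side $2^{-j}$. On $\{A\in N\}$, we have $|S(a)-S|\le L\tau$.

Suppose $\tau\le2^{-j}$. The events $\{S(a)\in Q\}$ and $\{S\in Q\}$ can then differ on $\{A\in N\}$ only if $S$ is within $L\tau$ of $\partial Q$. That region has volume at most $C\tau2^{-j(m-1)}$. Together with the Lipschitz bounds on $w$ and $p$, this gives
$$\Big|\int_QD\Big|\le C\tau2^{-j(m-1)},\qquad\text{so}\qquad \|D_j\|_\infty\le C\tau2^j .$$

Suppose instead $\tau>2^{-j}$. Then $S(a)\in Q$ confines $S$ to a set of volume $C\tau^m$, so $\|D_j\|_\infty\le C(\tau2^j)^m$. We also have $\nu\le L/\tau$ and $\|D_j\|_1\le C$.

Using $\|D_j\|_2^2\le\|D_j\|_\infty\|D_j\|_1$ in the second case, we obtain $\|D_j\|_2\le Cd_j$ uniformly in $a$, where
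$$d_j=\begin{cases}\tau2^j,&\tau2^j\le1,\\ \min\{(\tau2^j)^{m/2},\ \tau^{-1/2}\},&\tau2^j>1.\end{cases}$$

**Summation.** Orthogonality gives
$$\int hD=\int h_0D_0+\sum_{j\ge1}\int(h_j-h_{j-1})D_j .$$
By Jensen's inequality on each cube,
$$\|h_j-h_{j-1}\|_{L^2(da\,ds)}\le\|h-h_{j-1}\|_{L^2(da\,ds)}\le2^{m/2}\omega(2^{1-j}).$$
Taking the $L^2(da)$ norm in (4) yields
$$\|\mu-\mu^w\|_2\le C\Big(\tau+\sqrt{\mathcal I/\tau}+\sum_{j\ge1}\omega(2^{1-j})\,d_j\Big).\tag{5}$$
For $\sigma_*\le\sigma<\min(1,m/2)$, split the sum at $2^{-j}=\tau$ and at $2^{-j}=\tau^{1+1/m}$. The three pieces are geometric, and
$$\sum_{j\ge1}2^{-j\sigma}d_j\le C\big(\tau^\sigma+\tau^{\sigma(1+1/m)-1/2}\big)\le C\tau^{(\sigma/\sigma_*-1)/2}.\tag{6}$$
For (ii), take $\tau=\varepsilon^{2\sigma_*/\sigma}$ in (5) and (6).

For (i), we have $\mathcal I=0$. By (6) with $\sigma=\sigma_*$, the numbers $2^{-j\sigma_*}d_j$ have a sum bounded uniformly in $\tau$, and each tends to zero with $\tau$. Since $2^{j\sigma_*}\omega(2^{1-j})\to0$, the right side of (5) tends to zero. Both curves are continuous, so they agree everywhere.

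Finally, suppose $h\in L^2(H^{\sigma_*})$, and extend it in $s$ to $\mathbb R^m$. Plancherel's theorem gives
$$r^{-2\sigma_*}\omega(r)^2\le C\iint|\hat h(a,\xi)|^2|\xi|^{2\sigma_*}\frac{\min(1,r|\xi|)^2}{(r|\xi|)^{2\sigma_*}}\,d\xi\,da .$$
The right side tends to zero by dominated convergence. ∎

### A.4 Proof of Theorem 3

We use two tools. The first is the **superposition principle** [14, Theorem 8.2.1]. Suppose a weakly continuous curve $(\rho_t)$ of probability measures on $\mathbb R^m$, over a compact time interval, solves $\partial_t\rho_t+\operatorname{div}(v_t\rho_t)=0$ with a Borel field $|v_t|\le\Lambda$. Then there is a random $\Lambda$-Lipschitz path whose law at every time $t$ is $\rho_t$.

The second is a standard flux estimate.

**Lemma 2.** *Let $F$ be bounded with zero integral on a cube $Q$. There is a vector field $\mathbf j$ supported in $Q$ such that $\int_QF\varphi=\int\mathbf j\cdot\nabla\varphi$ for all $\varphi\in C^1(\mathbb R^m)$, and*
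$$|\mathbf j(s)|\le C_m\int_Q|s-y|^{1-m}|F(y)|\,dy .$$

*Proof.* Since $F$ has zero integral,
$$\int_QF\varphi=-\frac1{|Q|}\int_Q\int_Q\int_0^1F(y)\,\nabla\varphi(y+x(z-y))\cdot(z-y)\,dx\,dz\,dy .$$
Substitute $s=y+x(z-y)$ for $z$. Then $s\in Q$ and $x\ge|s-y|/\operatorname{diam}Q$. Integrating $|s-y|x^{-m-1}/|Q|$ over these $x$ gives the bound. ∎

Fix a depth $n\in\{1,2,\dots,\infty\}$. Until Step 5, constants depend only on $m$, and in particular not on $n$.

**Step 1: the regression.** Put $\lambda_k=4^{-mk}$ and $r_k=4^{-(m+1)k}$. Then
$$(r_k/\lambda_k)^m=\lambda_k=r_k^{2\sigma_*}.$$
Call the grid cubes of side $\lambda_k$ the *$k$-cells*. For $k\ge1$, mark two cubes of side $r_k$ in each $k$-cell. The positive mark is at the lowest corner, and the negative mark is its mirror image in the first coordinate.

Fix a symmetric smooth bump with values in $[0,1]$, supported inside the unit cube and equal to 1 on at least $4/5$ of it. Let $\phi_k^\pm$ be the sum of its rescaled copies on the level-$k$ marks of sign $\pm$. Define
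$$\chi_0=0,\qquad \chi_k=(1-\phi_k^+-\phi_k^-)\chi_{k-1}+\phi_k^+-\phi_k^-,\qquad \chi=\chi_n .$$
For $n=\infty$ the sequence is eventually constant almost everywhere, because the marks have summable measure. We have $|\chi|\le1$, and $\int\chi=0$ by reflection. For finite $n$, the periodic extension of $\chi$ is Lipschitz.

The recursion is 1-Lipschitz in $\chi_{k-1}$ and 2-Lipschitz in each $\phi^\pm_k$. The level-$k$ marks have total measure $2r_k^{2\sigma_*}$. So the periodic extension satisfies
$$\sup_{\|z\|_\infty\le r}\|\chi(\cdot+z)-\chi\|_{L^2(\Omega)}\le C\sum_{k\le n}r_k^{\sigma_*}\min(1,r/r_k).\tag{7}$$

Let $E_k^\pm$ be $\{\phi_k^\pm=1\}$ with all marks of levels above $k$ removed. These sets are pairwise disjoint, and $\chi=\pm1$ on $E_k^\pm$ for $k\le n$.

Consider a level-$k$ mark and a level $j>k$. If $\lambda_j\le r_k$, the level-$j$ marks cover a fraction $2\lambda_j\le2\cdot4^{-j}$ of it. Otherwise it lies in one $j$-cell, and they cover at most $2(r_j/r_k)^m\le2\cdot16^{k-j}$ of it. The total is at most $1/6+2/15=3/10$. Hence each $E_k^\pm$ fills between $\lambda_k/2$ and $\lambda_k$ of every $k$-cell. In particular, $\|\chi\|_2^2\ge\lambda_1$.

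**Step 2: densities that can carry a flux.** Put $e_k=2\lambda_k^{-1}\mathbf 1_{E_k^+\cup E_k^-}$. Let $Q_k(s)$ be the $k$-cell containing $s$, and define
$$T_kf(s)=\lambda_k^{-1}\int_{Q_k(s)}|s-y|^{1-m}f(y)\,dy,\qquad \|f\|_{(k)}=\max_{k\text{-cells }Q}\frac1{|Q|}\int_Q|f|+\lambda_k^{1-1/m}\|f\|_\infty .$$
The norms at consecutive levels are equivalent, uniformly in $k$. The bound $\int_E|s-y|^{1-m}dy\le C|E|^{1/m}$ shows that $T_k$ is uniformly bounded in $\|\cdot\|_{(k)}$.

The same bound gives $T_k(e_k+e_{k+1})\le Cr_k/\lambda_k^2=C\lambda_k^{1/m-1}$. Also, $e_k$ and $e_{k+1}$ have averages at most 4 on $k$-cells. Thus $\|T_k(e_k+e_{k+1})\|_{(k)}\le C$.

For a small constant $\kappa>0$, the system
$$f_k=\kappa(1+u_k+u_{k-1}),\qquad u_k=T_k(e_k+f_k+e_{k+1}+f_{k+1})\quad(k\ge1),\qquad u_0=0,$$
is therefore a contraction in the norm $\sup_k\|f_k\|_{(k)}$. Iterating from zero gives a nonnegative solution with
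$$\|f_k\|_{(k)}\le1/4,\qquad \min(f_k,f_{k+1})\ge\kappa(1+u_k).\tag{8}$$

Fix a sign $\Sigma=\pm1$, and put $\alpha=\Sigma\|\chi\|_2^2/2$. For finite $k\le n$, define on each $k$-cell $Q$
$$G_k=f_k+\sum_\pm c_Q^\pm\frac{|Q|}{|E_k^\pm\cap Q|}\mathbf 1_{E_k^\pm},$$
where
$$c_Q^++c_Q^-=1-\frac1{|Q|}\int_Qf_k,\qquad c_Q^+-c_Q^-=\alpha-\frac1{|Q|}\int_Q\chi f_k .$$
The first quantity lies in $[3/4,1]$, and the second has absolute value at most $3/4$. So $c_Q^\pm\in[0,1]$, and $f_k\le G_k\le f_k+e_k$.

For a type $b=\pm1$, let $\pi_b=(2+b\chi)/4\in[1/4,3/4]$. By construction, $\pi_bG_k$ has average $(2+b\alpha)/4$ on every $k$-cell.

**Step 3: Lipschitz paths.** Put $t_k=\vartheta\lambda_k$ and $t_\infty=0$, where $\vartheta>0$ is a small constant. We define densities $\rho_t^b$ of mass $(2+b\alpha)/4$ for $t\in[0,1]$.

*Middle times.* For finite $1\le k\le n$, set $\rho^b_{t_k}=\pi_bG_k$, and interpolate linearly in $t$. On $(t_{k+1},t_k)$, the derivative $\partial_t\rho_t^b$ has zero integral on each $k$-cell. Lemma 2, applied cell by cell, supplies a flux of size at most
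$$C\vartheta^{-1}T_k(G_k+G_{k+1})\le C\vartheta^{-1}u_k .$$
By (8), $\rho_t^b\ge\kappa(1+u_k)/4$. So the continuity equation holds with speed at most $C/(\kappa\vartheta)$.

*Early times.* If $n=\infty$, the cell averages show that $\rho_t^b$ converges weakly to the constant $(2+b\alpha)/4$ as $t\to0$. Take this constant as $\rho_0^b$.

If $n<\infty$, join the position at time $t_n$ to an independent uniform point of the same $n$-cell at time $0$, by a segment traversed at constant speed. The speed is at most $\sqrt m/\vartheta$, and $\rho_0^b$ is again constant. Given the cell, the position is a convex combination of two independent points, one of which has coefficient at least $1/2$. Hence $\rho_t^b\le C/\lambda_n$ on $[0,t_n]$.

In both cases, the disjointness of the sets $E_k^\pm$ and (8) give the pointwise bound
$$\int_0^{t_1}\rho_t^b\,dt\le C\vartheta+\sum_{k\ge1}t_{k-1}(e_k+f_k)\le C\vartheta\Big(1+\sum_{k\ge1}\lambda_k^{1/m}\Big)\le C\vartheta .$$

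*Late times.* On $[t_1,t_0]$, interpolate linearly from $\pi_bG_1$ to a function $\rho_*^b$. On $[t_0,1]$, keep $\rho_t^b=\rho_*^b$. Determine $\rho_*^b$ from the linear equation
$$\int_0^1\rho_t^b\,dt=\pi_b\,(1+\Sigma\chi/2).\tag{9}$$
The right side lies in $[1/8,9/8]$ and has integral $(2+b\alpha)/4$. Since $G_1\le C$, a small $\vartheta$ gives $1/16\le\rho_*^b\le2$, with the correct mass. On $[t_1,t_0]$ the densities are bounded above and below, so Lemma 2 on $\Omega$ again gives a bounded speed.

Apply the superposition principle to each normalized type on $[t_n,1]$, and prepend the segments if $n<\infty$. For each $\Sigma$, we obtain a random type $B$ and a $C$-Lipschitz path $\gamma$ in $\Omega$ such that
$$\mathbb P(B=b,\ \gamma(t)\in ds)=\rho_t^b(s)\,ds\qquad(0\le t\le1).$$
In particular, $\gamma(0)$ is uniform and independent of $B$, and $\mathbb EB=\alpha/2$.

**Step 4: the two models.** Let $A$ be uniform, and draw the sign $\Sigma$ with $\mathbb E[\Sigma\mid A]=\cos2\pi A$. Given $(A,\Sigma)$, draw $(B,\gamma)$ as in Step 3. Given all these variables, draw $Y$ from the density $1+\eta B(2y-1)$ on $[0,1]$, where $0<\eta\le1/2$. The first model is
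$$S(a)=\gamma(t(a)),\qquad t(a)=4\operatorname{dist}(a-A,\tfrac12\mathbb Z),\qquad Y(a)\equiv Y .$$

The sign $\Sigma$ is symmetric and independent of $A$ modulo $1/2$. Hence, for fixed $a$, the time $t(a)$ is uniform and independent of $\Sigma$. Averaging (9) over $\Sigma$ gives $\mathbb P(B=b,S(a)\in ds)=\pi_b(s)\,ds$. Since $\mathbb E[Y\mid B]=1/2+\eta B/6$, it follows that
$$q=1,\qquad h(a,s)=\tfrac12+\tfrac{\eta}{12}\chi(s),\qquad \mu_1\equiv\tfrac12 .$$
The recorded $S=\gamma(0)$ is uniform and independent of $(A,Y)$. Given $A=a$, the outcome has density $1+\frac\eta4\|\chi\|_2^2\cos(2\pi a)(2y-1)$.

For the second model, let $S(a)$ be a uniform point that does not depend on $a$. Let $Y(a)$ be the quantile of this last density at a uniform level. Take the point, the level and the dose independent. This model has the same data law and lies in $\mathcal M_1$. It satisfies LU and has $\omega=0$, and its curve is
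$$\mu_2(a)=\tfrac12+\tfrac{\eta}{24}\|\chi\|_2^2\cos2\pi a .$$
Thus $\|\mu_1-\mu_2\|_2\ge c\eta$.

It remains to bound the violation in the first model. Let $x=\mathbb E[B\mid A,\Sigma,S(a)]$ and $x'=\chi(S(a))/2$. The corresponding conditional densities of $Y$ are $1+\eta x(2y-1)$ and $1+\eta x'(2y-1)$. Their relative entropy is at most their chi-square divergence, which is at most $\frac23\eta^2(x-x')^2\le\eta^2|x-x'|$. Therefore
$$I(A;Y(a)\mid S(a))\le\eta^2\,\mathbb E_\Sigma\int_0^1\|\Delta_t\|_1\,dt,\qquad \Delta_t=\sum_b(b-\chi/2)\rho_t^b .$$
Note that $\sum_b(b-\chi/2)\pi_b=0$. So $\Delta_t=0$ for positive $t\in[t_n,t_1]$, and (9) gives $\int_0^1\Delta_t\,dt=0$. On $[t_1,1]$, each $\Delta_t$ is a nonnegative scalar multiple of one fixed function. Hence
$$\int_{t_1}^1\|\Delta_t\|_1\,dt=\Big\|\int_0^{t_n}\Delta_t\,dt\Big\|_1\le\tfrac32t_n .$$
The early times contribute at most another $\frac32t_n$. We conclude that
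$$I(A;Y(a)\mid S(a))\le3\eta^2t_n\qquad\text{for every }a.\tag{10}$$

To make the short-term curves 1-Lipschitz, replace $S(a)$ by $(Z+S(a))/N$. Here $N=N(m)$ is a large integer, and $Z$ is independent and uniform on $\{0,\dots,N-1\}^m$. This preserves the data law and (10), and it replaces $\chi(s)$ in $h$ by the periodic function $\chi(Ns)$. The first model now lies in $\mathcal M_1$ as well.

**Step 5: parameters.** For (i), take $n=\infty$. Then (10) gives LU at every dose, and (7) gives $\omega(r)\le C\eta r^{\sigma_*}$. Choose $\eta$ to be a small constant.

For (ii), take the least $n\ge1$ with $r_n\le\varepsilon^{1/\sigma}$, so that $r_n\ge4^{-(m+1)}\varepsilon^{1/\sigma}$. Using $\min(1,r/r_k)\le(r/r_k)^\sigma$ in (7), and using (10), we get
$$\omega(r)\le C_\sigma\,\eta\,r_n^{\sigma_*-\sigma}r^\sigma,\qquad \mathcal I\le3\eta^2r_n^{2\sigma_*}.$$
Take $\eta=c\,r_n^{\sigma-\sigma_*}$, with $c=c(m,\sigma)$ small. Then $\omega(r)\le r^\sigma$ and $\mathcal I\le\varepsilon^2$, while $\|\mu_1-\mu_2\|_2\ge c'\varepsilon^{1-\sigma_*/\sigma}$. ∎
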